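# Admissible minimax estimators of a normal variance: a sharp threshold and an improvement on Stein's estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

For estimating a normal variance under quadratic loss, Maruyama obtained minimax estimators $\delta^V_\alpha$, $\alpha>1$, which connect the Brewster–Zidek estimator with Stein's truncated estimator. We show that $\delta^V_\alpha$ is generalized Bayes, and is admissible among all estimators, exactly when $\alpha$ does not exceed a threshold determined by the zeros of a hypergeometric function. Each remaining member of the family, and Stein's estimator itself, is dominated by an admissible generalized Bayes estimator, which we construct as a limit of solutions of finite-dimensional convex programs.

## 1 Introduction

Suppose that $X\sim N_p(\theta,\sigma^2I_p)$ and $S\sim\sigma^2\chi^2_n$ are observed independently, with $n,p\ge1$ and both parameters unknown. The variance is to be estimated under the loss $(\delta/\sigma^2-1)^2$. Put $Z=\|X\|^2/S$. We call estimators of the form $\phi(Z)S$ equivariant. The minimax estimator $\delta_0=S/(n+2)$ is dominated by the estimator
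$$\delta^{ST}=\min\{(n+2)^{-1},(n+p+2)^{-1}(1+Z)\}S$$
of Stein (1964), which is itself inadmissible. The estimator $\delta^{BZ}$ of Brewster and Zidek (1974) also dominates $\delta_0$ and is admissible (Proskin 1985), but it gains nothing at $\theta=0$. Maruyama (1998) introduced
$$\delta^V_\alpha=\frac{S}{n+p+2}\,\frac{\int_0^1t^{\alpha p/2-1}(1+tZ)^{-\alpha(n+p+2)/2}dt}{\int_0^1t^{\alpha p/2-1}(1+tZ)^{-\alpha(n+p+2)/2-1}dt}.$$
His main theorem states that $\delta_\alpha^V$ is minimax for $\alpha\ge1$. He also showed that $\delta_1^V=\delta^{BZ}$, that $\delta^V_\alpha\to\delta^{ST}$ as $\alpha\to\infty$, and that the gain at $\theta=0$ is positive for $\alpha>1$. Whether $\delta^V_\alpha$ is generalized Bayes for $\alpha>1$ was left open.

Other generalized Bayes minimax estimators are due to Strawderman (1974), Ghosh (1994), Maruyama and Strawderman (2006) and, for entropy loss, Maruyama (2026). Those results compare an estimator with the best multiple of $S$. They do not decide the admissibility of $\delta_\alpha^V$, and we know of no earlier construction of an admissible estimator dominating $\delta^{ST}$.

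This paper treats both problems for all $n$ and $p$. Theorem 2.1 identifies a number $\alpha^*=\alpha^*(n,p)$, with
$$\frac6{n+2}<\alpha^*<\frac{12}{n+2},$$
such that, for $\alpha>1$, the estimator $\delta^V_\alpha$ is admissible if and only if it is generalized Bayes, and this happens if and only if $\alpha\le\alpha^*$. Admissible members with $\alpha>1$ exist for every $p$ when $n\le5$, and never when $n\ge10$. Theorem 2.2 constructs an admissible improvement on each of the other members and on $\delta^{ST}$. Among all equivariant improvements, it has the smallest risk at $\theta=0$. It is obtained as a limit, and we do not have it in closed form.

## 2 Main results

We begin with the generalized Bayes estimators. Write
$$a=p/2,\quad d=n/2+1,\quad k=a+d,\quad \eta=1/\sigma^2,\quad \lambda=\eta\|\theta\|^2/2,$$
and let $T=S+\|X\|^2$ and $b=\|X\|^2/T=Z/(1+Z)$. A positive equivariant estimator is written as $\delta=S/\{2q(b)\}$, and its risk as $R(\lambda,\delta)$. The letter $c$ denotes positive constants that may change from line to line.

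For a prior measure $\Pi$, put
$$m_j(x,s)=\int\eta^{k-1+j}\exp\{-\eta(\|x-\theta\|^2+s)/2\}\,d\Pi .$$
An estimator is generalized Bayes if, for some $\Pi$, almost everywhere $m_1$ and $m_2$ are finite and the estimator equals $m_1/m_2$. Note that $m_2=-2\,\partial m_1/\partial s$.

Given a nonzero measure $\mu$ on $[0,\infty)$, let $\Pi_\mu$ be the prior $\mu(d\lambda)\,d\eta/\eta$ with the direction of $\theta$ uniform. The average of $e^{\eta\theta'x}$ over directions is $\sum_j(\lambda\eta\|x\|^2/2)^j/\{j!(a)_j\}$, where $(a)_j$ is the rising factorial. Integration in $\eta$ then gives $m_1\propto T^{-k}M_\mu(b)$, where
$$M_\mu(b)=\int K_b(\lambda)\,\mu(d\lambda),\qquad K_b(\lambda)=e^{-\lambda}\sum_{j\ge0}\frac{(k)_j}{(a)_j}\frac{(\lambda b)^j}{j!}.\tag{2.1}$$
We consider only those $\mu$ for which $M_\mu$ is finite on $[0,1)$. The generalized Bayes estimator is
$$\delta_\mu=\frac{S}{2q_\mu(b)},\qquad q_\mu(b)=(1-b)\Big\{k+b\,\frac{M_\mu'(b)}{M_\mu(b)}\Big\}.\tag{2.2}$$

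Next we recall the hypergeometric form of $\delta_\alpha^V$. Put $C=\alpha a$, $D=\alpha d$ and $A=C+D$. By Maruyama (1998, equation (2.6)), $\delta^V_\alpha$ corresponds to $q_\alpha=d+a/F$, where
$$F(b)={}_2F_1(1,A;C+1;b)=\frac{P(1-b)}{(1-b)^{D}},\qquad P(\zeta)=C\int_0^1t^{C-1}(1-t+t\zeta)^{D-1}dt .$$
The function $P$ is analytic off $(-\infty,0]$. Comparison of coefficients gives $b(1-b)F'+(C-Ab)F=C$. Hence the zeros of $F$ and $P$ are simple, and
$$q_\alpha(b)=(1-b)\Big\{k+\frac{bF'(b)}{\alpha F(b)}\Big\}.\tag{2.3}$$
In view of (2.2), we ask whether $F^{1/\alpha}$ has the form $M_\mu$. The answer depends on the zeros of $P$. When $D$ is an integer, the binomial theorem gives
$$P(\zeta)=P(0)\sum_{j=0}^{D-1}a_j\zeta^j,\qquad a_j=(C)_j/j!.\tag{2.4}$$

**Lemma 2.1.** *Let $C>0$ and $D>1$. Then $P$ has finitely many zeros, and none if $D<2$. If it has no zero in $\operatorname{Re}\zeta>0$, then $\{\zeta^{-D}P(\zeta)\}^{\gamma}$ is completely monotone on $(0,\infty)$ for every $\gamma>0$.*

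*Proof.* If $-f'$ is completely monotone, so is $e^{f}$, by Leibniz's rule. For the last assertion it is therefore enough to show that
$$\frac D\zeta-\frac{P'(\zeta)}{P(\zeta)}=\int_0^\infty e^{-\zeta x}g(x)\,dx\quad\text{with }g\ge0.$$
If $D$ is an integer, $P$ has $D-1$ zeros $\zeta_j$, and $g(x)=D-\sum e^{\zeta_jx}\ge1$ when all $\operatorname{Re}\zeta_j\le0$.

Suppose that $D$ is not an integer. Then $P$ extends continuously to the closed upper half-plane, is positive on $[0,\infty)$, and satisfies
$$P(\zeta)/\zeta^{D-1}\to C/(A-1)\quad\text{uniformly as }|\zeta|\to\infty.\tag{2.5}$$
For $r>0$,
$$\operatorname{Im}P(-r+i0)=C\sin\{\pi(D-1)\}\int_{1/(1+r)}^1t^{C-1}|1-t-tr|^{D-1}dt,$$
which is nonzero and of fixed sign. Thus $P$ has finitely many zeros, forming conjugate pairs $\zeta_j,\bar\zeta_j$, $1\le j\le l$. Put
$$H(\zeta)=P(\zeta)\Big/\prod_j(\zeta-\zeta_j)(\zeta-\bar\zeta_j).$$
The continuous argument of $H$ that vanishes on $[0,\infty)$ is bounded and harmonic in the upper half-plane. Denote its value at $-r$ by $\pi\kappa(r)$. Since $\operatorname{Im}H(-r+i0)$ has fixed sign, either $0<\kappa<1$ throughout or $-1<\kappa<0$ throughout. By (2.5), $\kappa(\infty)=D-1-2l$. In particular $2l\le D$, so $l=0$ if $D<2$.

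Poisson's formula gives
$$\log H(\zeta)=\log H(1)-\int_0^\infty\kappa(r)\Big(\frac1{r+\zeta}-\frac1{r+1}\Big)dr.$$
Hence, when all $\operatorname{Re}\zeta_j\le0$,
$$g(x)=D-2\sum_j\operatorname{Re}e^{\zeta_jx}-x\int_0^\infty\kappa(r)e^{-rx}dr .$$
If $\kappa<0$, then $g\ge D-2l=1+\kappa(\infty)\ge0$. If $\kappa>0$, then $g\ge D-2l-1=\kappa(\infty)\ge0$. □

We now let $\alpha$ range over $(1/d,\infty)$, with $n$ and $p$ fixed. In the upper half-plane,
$$(1-\zeta)^CP(\zeta)=C\{B(C,D)-J\},\qquad J=\int_0^\zeta u^{D-1}(1-u)^{C-1}du,$$
where $B$ is the beta function. Put $\nu=C-1$ and $\rho(t)=\tan^{D-1}t\,\sec^{C+1}t$. The substitution $u=i\tan t$ shows that $P$ vanishes at $\zeta=i\tan\vartheta$, $0<\vartheta<\pi/2$, exactly when
$$J=e^{i\pi D/2}\int_0^\vartheta\rho(t)e^{-i\nu t}dt=B(C,D).\tag{2.6}$$

**Lemma 2.2.** *There is a smallest $\alpha>1/d$ for which (2.6) has a solution $\vartheta\in(0,\pi/2)$. Call it $\alpha^*$. Then $3/d<\alpha^*<6/d$. For $\alpha>1/d$, the function $P$ has a zero in $\operatorname{Re}\zeta>0$ if and only if $\alpha>\alpha^*$.*

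*Proof.* We use the following fact twice. If $f$ is nonnegative and strictly increasing and $\nu>0$, then
$$\int_0^\vartheta f(t)\sin\nu(\vartheta-t)\,dt>0,\tag{2.7}$$
because the contributions of successive half-periods alternate in sign and decrease in size. For $D\ge2$, the functions $\rho(t)/t^{D-1}\ge1$ and $\rho'(t)/t^{D-2}>0$ are strictly increasing, since $(\tan t)/t$ and $\sec t$ are.

*Step 1: if $D\ge2$ and $\nu>0$, a solution of (2.6) has $\nu\vartheta<D$.* Integration by parts and (2.7) give
$$\frac{d|J|^2}{d\vartheta}=\frac{2\rho(\vartheta)}{\nu}\int_0^\vartheta\rho'(t)\sin\nu(\vartheta-t)\,dt>0 .$$
So it suffices to prove $|J|>B(C,D)$ at $\vartheta=D/\nu$, when this is less than $\pi/2$. By $\cos x\ge1-x^2/2$ and Chebyshev's inequality for two increasing functions, with weight $t^{D-1}$,
$$|J|\ge\int_0^\vartheta\rho(t)\Big\{1-\frac{\nu^2(\vartheta-t)^2}2\Big\}dt\ge\frac{\vartheta^D}{D}\,\frac{3D+2}{(D+1)(D+2)}>\frac{D^{D-2}}{\nu^D}.$$
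Finally $D^{D-2}\ge\Gamma(D)$ for $D\ge2$, and $\Gamma(D)\nu^{-D}>B(C,D)$ because $(1-u)^\nu\le e^{-\nu u}$.

*Step 2: there is no solution if $1<D\le3$, or if $C<1$ and $1<D\le3+C$.* Lemma 2.1 covers $D<2$. In the other cases, using Step 1 when $\nu>0$, the phases $\pi D/2-\nu t$ in (2.6) would lie in a closed subinterval of $(0,2\pi)$ of length less than $\pi$. Then $J$ could not be a positive number.

*Step 3: if $D\ge3$, every zero on the imaginary axis moves strictly to the right as $\alpha$ increases.* At $u=i\tan t$ write $\log\{u^D(1-u)^C\}=L+iw$, so that
$$L=D\log\sin t+A\log\sec t,\qquad w=\pi D/2-Ct.$$
With $\psi$ the digamma function, put
$$\beta=\alpha\frac{\partial}{\partial\alpha}\log B(C,D)=D\{\psi(D)-\psi(A)\}+C\{\psi(C)-\psi(A)\}.$$
This is the mean of $\log\{u^D(1-u)^C\}$ under the Beta$(D,C)$ law. Hence $\beta<0$ and $\beta\le D\log\{D/(eC)\}$. Implicit differentiation of $J/B(C,D)=1$ at $\zeta=i\tan\vartheta$ gives
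$$\alpha\frac{d\zeta}{d\alpha}=-\frac{i\sec^2\vartheta}{\rho(\vartheta)}\int_0^\vartheta(L-\beta+iw)\,\rho\, e^{i\nu(\vartheta-t)}dt .$$
Take real parts and integrate the term containing $w$ by parts:
$$\alpha\operatorname{Re}\frac{d\zeta}{d\alpha}=\frac{\sec^2\vartheta}{\rho(\vartheta)}\int_0^\vartheta Q(t)\,\frac{\sin\nu(\vartheta-t)}{\nu}\,dt.\tag{2.8}$$
Here the quotient means $\vartheta-t$ if $\nu=0$, and
$$Q=\rho\,\{\nu(L-\beta)+rw-C\},\qquad r=\frac{\rho'}\rho=(D-1)\cot t+A\tan t\ge\frac{D-1}{\sin t\cos t}.$$
For $-1<\nu\le2$ the quotient in (2.8) is positive, so that only $Q>0$ is needed.

Let $-1<\nu<0$. Then $w>3$ and $L\le A\tan t$. From $\psi'(x)<1/(x-1)$ for $x>1$ and $\psi(C)=\psi(C+1)-1/C$ we get $-\beta\le DC/(D-1)+D\le D+3/2$. Therefore
$$Q/\rho\ge3r-A\tan t-D-5/2\ge4(D-1)-D-5/2>0.$$

Let $0\le\nu\le2$. Then $C\le3\le D$, so $w\ge D\cos t$ and $rw\ge2D/\sin t$. Since $L-\beta\ge D\log\sin t$,
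$$Q/\rho\ge2D(\log\sin t+1/\sin t)-3\ge2D-3>0.$$

Let $\nu>2$. By Step 1, $\xi=Ct/D<3/2$ on $(0,\vartheta]$, so $w>0$. We have
$$L-\beta\ge D(1+\log\xi),\quad L'\ge r,\quad \frac{\rho''}{\rho'}\ge\frac{D-2}t,\quad \frac wt\ge\nu\Big(\frac\pi{2\xi}-1\Big).$$
It follows that
$$\frac{Q'}{\rho'}=\nu(L-\beta)+\frac{\nu L'}r+\frac{\rho''}{\rho'}w-2C\ge\nu\Big\{1+D\log\xi+\frac{(D-2)\pi}{2\xi}\Big\}-2\ge\nu-2>0,$$
where we used $(D-2)\pi/2>D/e$ and $\xi\log\xi\ge-1/e$. As $Q(0+)=0$, (2.7) applies. Thus (2.8) is positive in all three cases.

*Step 4: if $D=6$, there is a zero in $\operatorname{Re}\zeta>0$.* For $C=1$, $e^{i\pi/3}$ is such a zero. For $C\ne1$, the fourth Hurwitz determinant of (2.4) is
$$(a_1a_2-a_3)(a_3a_4-a_2a_5)-(a_1a_4-a_5)^2=-\frac{2a_2a_4}{225}(C-1)^2(C^2+25C+36)<0 .$$
By the Routh–Hurwitz criterion and continuity, it would be nonnegative if all zeros had $\operatorname{Re}\zeta\le0$.

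To conclude, note that the zeros in $\operatorname{Re}\zeta\ge0$ stay away from $0$ and $\infty$ locally uniformly in $\alpha$, by $P(0)>0$ and (2.5). The number of zeros in $\operatorname{Re}\zeta>0$ can therefore change only when (2.6) is solvable. It is zero for $D\le3$, by Lemma 2.1 and Step 2. By Step 3 it is nondecreasing and left-continuous in $\alpha$, and it increases immediately after each value at which (2.6) is solvable. By Step 4 it is positive at $D=6$. □

Two further lemmas lead to admissibility. Let $\mathcal C$ be the class of estimators $S/\{2q(b)\}$ with $q$ continuous on $[0,1)$ and
$$d\le q\le k,\qquad\int_0^1\frac{q(b)-d}{1-b}\,db<\infty .$$
It contains $\delta^V_\alpha$ for $\alpha\ge1$, since $F\ge1$ and $1/F=O((1-b)^D)$. It also contains $\delta^{ST}$, for which $q=\max\{d,k(1-b)\}$. For $\delta\in\mathcal C$ define
$$I(\mu)=c_0\int_0^1M_\mu\,\frac{(q_\mu-q)^2}{q_\mu q^2}\,b^{a-1}(1-b)^{d-1}db,\qquad c_0=\frac{\Gamma(k)}{\Gamma(a)\Gamma(d-1)}.\tag{2.9}$$

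**Lemma 2.3.** *For $\delta\in\mathcal C$ there is a constant $c$ such that, for all $\mu$ and $0\le b<1$,*
$$M_\mu(b)\le c\,\{M_\mu(1/2)+I(\mu)\}\,(1-b)^{-d}\log\frac e{1-b}.$$

*Proof.* As $M_\mu$ is nondecreasing, we may assume $t=\log\{b/(1-b)\}\ge0$. Regard $b$ and $q$ as functions of $t$, and put
$$y(t)=b^a(1-b)^dM_\mu(b)\exp\Big\{-\int_0^t(q-d)\Big\}.$$
The exponential factor lies between two positive constants, and $y'/y=q_\mu-q$. Put $f=y'^2/(ky+y'_+)$. Since $q_\mu\le k+y'_+/y$, (2.9) gives $E_0:=\int_0^\infty f\,dt\le cI(\mu)$. Also $y'_+\le f+\sqrt{kfy}$. By the Cauchy–Schwarz inequality, $\bar y=\max_{[0,t]}y$ satisfies
$$\bar y\le y(0)+E_0+\sqrt{kE_0t\bar y}.$$
Hence $\bar y\le2y(0)+(2+kt)E_0$, which is the assertion. □

The next proof is a variant of the method of Blyth (1951), with a logarithmic cutoff as in Brown and Hwang (1982). We cut off the two coordinates of the parameter at different rates.

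**Lemma 2.4.** *If $\delta_\mu/S$ is bounded and $M_\mu(b)\le c(1-b)^{-d}\log\{e/(1-b)\}$, then $\delta_\mu$ is admissible among all estimators.*

*Proof.* Let $W\sim\text{Beta}(a,d)$, so that $EW^j=(a)_j/(k)_j$. By (2.1),
$$\int e^{-(1-b)\lambda}\mu(d\lambda)=EM_\mu(bW)\le c\log\frac e{1-b}\int_0^1\frac{t^{a-1}}{1-bt}\,dt\le c\log^2\frac e{1-b}.$$
Put $u=\log(1+\lambda)$ and $v=\log\{\sigma^2(1+\lambda)\}$. Under $\Pi_\mu$, the coordinate $v$ has Lebesgue measure for each $u$. Taking $1-b=e^{-x}$ above gives
$$\mu\{u\le x\}\le c(1+x)^2,\qquad x\ge0.\tag{2.10}$$

Let $\hat u=\log(T/S)$ and $\hat v=\log(T/2)$. We claim that there is a random variable $\Xi\ge1$, with a parameter-free law and all moments finite, such that
$$|\hat v-v|\le\Xi e^{-u/2},\qquad|\hat u-u|\le\Xi,\qquad|\eta\delta_\mu-1|\le\Xi.\tag{2.11}$$
Indeed, put $Y=e^{\hat v-v}$ and $G=\{\eta\|X-\theta\|^2+\eta S\}^{1/2}+\sqrt2$. The triangle inequality gives
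$$|\sqrt Y-1|\le\tau:=G/\sqrt{2(1+\lambda)}.$$
If $\tau\le1/2$, then $|\log Y|\le4\tau$. Otherwise $1<2\tau$ and $\eta S/(4G^2)\le Y\le(1+G)^2$. This proves the first bound. The second follows from $\hat u-u=\log Y-\log(\eta S/2)$, and the third from the boundedness of $\delta_\mu/S$.

For $j\ge1$ let
$$h=h_1(u)h_2(v),\qquad h_1(u)=\{1-j^{-2}\log(1+u)\}_+,\qquad h_2(v)=(1-|v|/j)_+,$$
and let $\hat h=h_1(\hat u)h_2(\hat v)$. By (2.11), $|h_1(u)-h_1(\hat u)|$ is at most $2\Xi^2/\{j^2(1+u)\}$, and it vanishes unless $1+u\le2\Xi e^{j^2}$. Similarly $|h_2(v)-h_2(\hat v)|$ is at most $\Xi e^{-u/2}/j$, and it vanishes unless $|v|\le2\Xi j$. Consequently $|h-\hat h|\le4\Xi^3\gamma$, where
$$\gamma=\frac{h_2(v)\min\{1,e^{j^2}/(1+u)\}}{j^2(1+u)}+\frac{e^{-u/2}\min\{1,j/|v|\}}{j}.$$
Splitting the range of $1+u$ dyadically and using (2.10), we obtain
$$\int\frac{\min\{1,e^{j^2}/(1+u)\}^2}{(1+u)^2}\,d\mu\le cj^2,\qquad\int e^{-u}d\mu<\infty.$$
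Therefore $\int\gamma^2d\Pi_\mu\le c/j$. Also $\int h^2d\Pi_\mu<\infty$.

Suppose that the risk of $\delta'$ nowhere exceeds that of $\delta_\mu$. By convexity we may take $\delta'$ nonrandomized. With $U=\eta(\delta'-\delta_\mu)$ and $V=\eta\delta_\mu-1$, the assumption reads $EU^2\le-2EUV$. In particular $EU^2\le4EV^2\le c$. Since $\hat h$ depends only on the data and $\delta_\mu=m_1/m_2$, Fubini's theorem gives
$$\int E[\hat h^2UV]\,d\Pi_\mu=0.$$
Its use is justified by $E[\hat h^2|UV|]\le c(h^2+\gamma^2)$. Now $|h^2-\hat h^2|\le2h|h-\hat h|+(h-\hat h)^2$. So the finite number $N_j=\int h^2EU^2\,d\Pi_\mu$ satisfies
$$N_j\le-2\int E[(h^2-\hat h^2)UV]\,d\Pi_\mu\le c\sqrt{N_j/j}+c/j.$$
Hence $N_j\to0$. As $h\uparrow1$, we get $EU^2=0$ at some parameter value, and so $\delta'=\delta_\mu$ almost everywhere. □

We are ready for the first theorem. Recovering a marginal density from an estimator, in order to test whether the estimator is generalized Bayes, is an idea used for a normal mean by Strawderman and Cohen (1971).

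**Theorem 2.1.** *Let $n,p\ge1$ and $\alpha>1$, and let $\alpha^*$ be as in Lemma 2.2. For the minimax estimator $\delta_\alpha^V$ the following are equivalent.*

1. *$\alpha\le\alpha^*$.*
2. *$\delta_\alpha^V$ is generalized Bayes for some prior, invariant or not.*
3. *$\delta_\alpha^V$ is admissible among all estimators.*

*Proof.* Let $\alpha\le\alpha^*$. By Lemmas 2.1 and 2.2, $F(1-\zeta)^{1/\alpha}$ is completely monotone. By Bernstein's theorem it is the Laplace transform of a measure on $[0,\infty)$. Since $F(0)=1$, this means that $F(b)^{1/\alpha}=Ee^{b\Lambda}$ for some random variable $\Lambda\ge0$.

Take $W\sim\text{Beta}(a,d)$ independent of $\Lambda$, and let $e^{-\lambda}\mu(d\lambda)$ be the law of $W\Lambda$. Then $M_\mu=F^{1/\alpha}$ by (2.1), and $\delta_\alpha^V=\delta_\mu$ by (2.2) and (2.3). Lemma 2.3, with $I(\mu)=0$, and Lemma 2.4 show that this estimator is admissible.

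Let $\alpha>\alpha^*$. Then $F$ has a simple zero $b_0\neq0$ with $\operatorname{Re}b_0<1$. Suppose that $\delta^V_\alpha=m_1/m_2$ for some prior. As a function of $(x,T)$, $m_1$ is a Laplace transform. It is finite almost everywhere on the open convex set $T>\|x\|^2$, and hence everywhere on it. Its restriction to $x=(\xi,0,\dots,0)$ therefore extends analytically to the tube
$$\mathcal T=\{(\xi,T)\in\mathbb C^2:\operatorname{Re}T>(\operatorname{Re}\xi)^2\}.$$
For $b\ne0$, the point $(\xi,\xi^2/b)$ lies in $\mathcal T$ exactly when $\operatorname{Re}\{\xi^2(1/b-1/2)\}>|\xi|^2/2$. This holds for some $\xi$ exactly when $|1/b-1/2|>1/2$, that is, when $\operatorname{Re}b<1$. Thus $b=\xi^2/T$ maps $\mathcal T$ onto that half-plane. By (2.3) and analytic continuation,
$$\alpha F(b)\Big(T\frac{\partial m_1}{\partial T}+km_1\Big)+bF'(b)\,m_1=0\quad\text{on }\mathcal T.$$
The set of $\xi$ with $(\xi,\xi^2/b_0)\in\mathcal T$ is open and nonempty, so it contains a point at which $m_1(\xi,\cdot)\not\equiv0$. The last display shows that the logarithmic derivative of this analytic function has residue $1/\alpha$ at $T=\xi^2/b_0$. This is impossible, because $1/\alpha$ is not an integer.

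Hence $\delta_\alpha^V$ is not generalized Bayes. Its inadmissibility follows from Theorem 2.2 below, whose proof does not use the equivalence with statement 3. □

**Proposition 2.1.** *An admissible $\delta_\alpha^V$ with $\alpha>1$ exists for every $p$ if $n\le5$, and for no $p$ if $n\ge10$. For $n=6$ it exists if and only if $p\ge3$, and for $n=8$ if and only if $p\ge19$. For $(n,p)=(2,1)$ we have $\alpha^*=2$.*

*Proof.* The question is whether $\alpha^*>1$. The bounds in Lemma 2.2 settle $n\le4$ and $n\ge10$. Step 2 of its proof settles $(n,p)=(5,1)$, where $C<1$ and $D\le3+C$ for all $\alpha\le1$.

By Lemma 2.2, $\alpha<\alpha^*$ exactly when all zeros of $P$ have negative real part. We apply the Routh–Hurwitz criterion to (2.4). For $D=4$ the condition is $a_1a_2>a_3$, that is, $C>1$. For $D=5$ it is $a_1a_2a_3>a_1^2a_4+a_3^2$, that is, $C^2-9C-4>0$. Now take $\alpha=8/7$ when $n=5$ and $p\ge2$, and $\alpha=1$ when $n=6$ or $8$.

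Finally, for $(n,p,\alpha)=(2,1,2)$, $P$ is proportional to $(1+\zeta)(1+\zeta^2)$. It has zeros on the imaginary axis and none to the right of it, so $\alpha^*=2$. □

We turn to the estimators that can be improved. Minimizing one risk subject to bounds on the others goes back to Hodges and Lehmann (1952), and Kempthorne (1988) used it to dominate inadmissible procedures. Rukhin (1987) studied locally optimal minimax estimators of a variance. Here the optimization is over equivariant estimators only, on a noncompact parameter space. It is Lemmas 2.3 and 2.4 that make the solution admissible among all estimators.

Fix $\delta\in\mathcal C$. Let $\mathcal P$ be the set of finitely supported measures $\mu$ with $\mu\{0\}\ge1$, and put $\Delta=\inf_{\mathcal P}I$. For $i\ge1$, let $\mu_i$ minimize (2.9) over the members of $\mathcal P$ that have total mass at most $i$ and are supported on $\{j2^{-i}:j=0,\dots,4^i\}$. We shall see that this is a convex program in the weights.

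**Theorem 2.2.** *Let $n,p\ge1$, and let $\delta\in\mathcal C$ not be of the form $\delta_\mu$. In particular, $\delta$ may be $\delta^{ST}$, or $\delta_\alpha^V$ with $\alpha>\max(1,\alpha^*)$. Then $\Delta>0$, and $\delta_{\mu_i}$ converges pointwise to an estimator $\hat\delta$ with the following properties.*

1. *$R(\lambda,\hat\delta)\le R(\lambda,\delta)$ for all $\lambda$, and $R(0,\hat\delta)=R(0,\delta)-\Delta$. Thus $\hat\delta$ is minimax if $\delta$ is.*
2. *Up to null sets, $\hat\delta$ is the unique minimizer of the risk at $\lambda=0$ among equivariant estimators dominating $\delta$.*
3. *$\hat\delta$ is admissible among all estimators.*
4. *$\hat\delta=\delta_{\hat\mu}$ for a measure $\hat\mu$ whose support has finitely many points in every bounded interval.*

*Proof.* The two examples qualify. The estimator $\delta^{ST}$ is not analytic, and we have already shown that $\delta_\alpha^V$ is not generalized Bayes for $\alpha>\max(1,\alpha^*)$.

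*Step 1: $I$ is a Bayes regret.* Given a Poisson$(\lambda)$ index $j$, the variables $\eta T/2$ and $b$ are independent, with laws Gamma$(k-1+j)$ and Beta$(a+j,d-1)$. Summation over $j$ gives, for finitely supported $\mu$ and $\delta'=f(b)S/2$,
$$\int\{R(\lambda,\delta')-1\}\,d\mu=c_0\int_0^1M_\mu\,(q_\mu f^2-2f)\,b^{a-1}(1-b)^{d-1}db.\tag{2.12}$$
This is minimized by $f=1/q_\mu$. Completing the square, we obtain, for every equivariant $\delta'$ of finite risk,
$$I(\mu)=\int\{R(\lambda,\delta)-R(\lambda,\delta')\}\,d\mu+\int E_\lambda[\eta^2(\delta'-\delta_\mu)^2]\,d\mu.\tag{2.13}$$
So $I$ is a supremum of linear functions of $\mu$, and is convex and positively homogeneous. It is also continuous in the weights and locations of a fixed number of atoms. This follows from dominated convergence in (2.12), since $q_\mu\ge k(1-b)$ and $d>1$. Hence the $\mu_i$ exist and $I(\mu_i)\to\Delta$.

*Step 2: compactness.* Consider a sequence of measures along which $M_\mu(1/2)+I(\mu)$ is bounded. By Lemma 2.3, $M_\mu(b')$ is bounded for each $b'<1$. A subsequence therefore converges vaguely on $[0,\infty)$. For $b<b'$ we have $K_b(\lambda)/K_{b'}(\lambda)\to0$ as $\lambda\to\infty$. Thus the functions $M_\mu$ converge on $[0,1)$ to the transform (2.1) of the limit. Their derivatives converge too, as they are power series with nonnegative coefficients.

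Note that $M_{\mu_i}(1/2)\ge1$. If $\Delta=0$, or if $M_{\mu_i}(1/2)$ is unbounded, then $I(\mu_i/M_{\mu_i}(1/2))\to0$ along a subsequence. A limit $\mu$ of these normalized measures has $M_\mu(1/2)=1$, and $I(\mu)=0$ by Fatou's lemma. Then $\delta=\delta_\mu$, contrary to assumption.

Hence $\Delta>0$ and $M_{\mu_i}(1/2)$ is bounded. Pass to any subsequence along which $\mu_i$ converges vaguely, say to $\hat\mu$, and put $\hat\delta=\delta_{\hat\mu}$. Then $\hat\mu\{0\}\ge1$ and $\delta_{\mu_i}\to\hat\delta$ pointwise. By Lemma 2.3, $M_{\hat\mu}$ satisfies the growth condition of Lemma 2.4.

*Step 3: domination.* Let $\epsilon_\lambda$ be the unit mass at $\lambda$. Fix $\lambda\ge0$ and $\tau>0$, and put $\mu_i'=\mu_i+\tau\epsilon_\lambda$. By homogeneity and (2.13),
$$\Delta(1+\tau1_{\{\lambda=0\}})\le I(\mu_i')\le I(\mu_i)+\tau\{R(\lambda,\delta)-R(\lambda,\delta_{\mu_i'})\}.$$
Let $i\to\infty$, divide by $\tau$, and let $\tau\to0$. Fatou's lemma, applied at each limit, gives
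$$g(\lambda):=R(\lambda,\delta)-R(\lambda,\hat\delta)\ge\Delta1_{\{\lambda=0\}}.$$
Conversely, if an equivariant $\delta'$ dominates $\delta$, then (2.13) gives
$$R(0,\delta)-R(0,\delta')+E_0[\eta^2(\delta'-\delta_{\mu_i})^2]\le I(\mu_i).$$
Letting $i\to\infty$ proves statements 1 and 2. By this uniqueness and the continuity of the limits, all subsequential limits of $\delta_{\mu_i}$ coincide. So the whole sequence converges.

*Step 4: admissibility.* Write $\hat\delta=\phi(Z)S$. By Lemma 2.4 we need only show that $\phi$ is bounded. It is locally bounded, since $\phi(z)\le(1+z)/(2k)$.

The inequality $m_2^2\le m_1m_3$ shows that $m_1/m_2$ is nondecreasing in $s$, that is, $\phi(z)/z$ is nonincreasing. Therefore, at $\lambda=z$,
$$E_z[\eta^2\hat\delta^2]\ge\tfrac14\phi(z)^2\,E_z[(\eta S)^21_{\{z/2\le Z\le z\}}].$$
As $z\to\infty$, $\eta\|X\|^2/z\to2$ in probability, so the last expectation tends to $E[(\eta S)^21_{\{2\le\eta S\le4\}}]>0$. The left side is bounded by statement 1. Hence $\phi$ is bounded, and statement 3 follows.

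*Step 5: the prior.* By (2.13) and $g(0)=\Delta$,
$$0\le\int g\,d(\mu_i-\epsilon_0)\le I(\mu_i)-\Delta\to0.$$
Since $\delta/S$ and $\hat\delta/S$ are bounded, $g$ is a Poisson mixture of a bounded sequence, and so is entire. It is nonnegative on $[0,\infty)$, and vague convergence gives $\int g\,d(\hat\mu-\epsilon_0)=0$. Thus $\hat\mu-\epsilon_0$ is carried by the zeros of $g$. These have no finite accumulation point, because $g(0)>0$. □

**Remark 2.1** The value $\alpha=1$ is exceptional. The residue $1/\alpha$ in the proof of Theorem 2.1 is then an integer, so zeros of $F$ are no obstacle. Indeed, Euler's integral
$$F(1-\zeta)=C\int_0^1(1-t)^{C-1}(1-t+t\zeta)^{-A}dt$$
is always completely monotone. The first half of that proof therefore recovers the admissibility of $\delta^{BZ}$, which is due to Proskin (1985). For $n\ge10$, it is the only admissible member of Maruyama's minimax class.

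**Remark 2.2** For a sample of size $N$ from a univariate normal distribution we have $p=1$ and $n=N-1$. When $2\le N\le6$, Proposition 2.1 gives an interval of explicit admissible minimax estimators that are strictly better than $\delta_0$ at $\theta=0$. For $N=3$ the interval is exactly $1<\alpha\le2$. Maruyama (1998) also gave a version of his class for entropy loss, which is not treated here.
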